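# Subspace Recovery in a Compositional Kernel Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel ridge regression composed with a learned linear map, $f(UX)$, and ask when its local minimizers recover the subspace on which the response depends. Ruan, Liu and Jordan showed that the nonsmooth Laplace kernel detects nonlinear effects of individual coordinates, and asked whether its rotational version does the same for subspaces. We prove that it does not, and that no standard kernel does. The kernel $\exp(-\|z\|_2^\alpha)$ guarantees recovery of two directions exactly when $\alpha<1$, and no radial or $\ell_1$-type kernel, at any width, guarantees three. We then remove the obstruction by combining the coordinate-wise Laplace kernel with an arbitrarily weak, strictly concave penalty on the rows of $U$. For Gaussian noise directions and a small ridge parameter, every local minimizer in a bounded region then has exactly the right row space. This holds for every square-integrable link function, at a width independent of the ambient dimension $d$, and it fails for every convex row penalty. With $O(d)$ samples, every empirical local minimizer that does at least as well as the null model predicts almost optimally.

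## 1 Introduction

A neural network sees its input only through the linear map in its first layer. Training selects this map together with the rest of the predictor, in the hope that it keeps the directions that matter and drops the others. Because training is a local search on a nonconvex objective, this hope concerns local minimizers.

Kernel ridge regression gives a setting in which it can be tested. Let $(X,Y)\in\mathbb R^d\times\mathbb R$, and let $H$ be a translation-invariant reproducing kernel Hilbert space (RKHS) on $\mathbb R^m$. For $U\in\mathbb R^{m\times d}$ and $\lambda>0$, define
$$
\mathcal J(U)=\min_{f\in H,\ c\in\mathbb R}\ \mathbb E\big[(Y-c-f(UX))^2\big]+\lambda\|f\|_H^2 .
$$
We call $m$ the *width*. Suppose that $\mathbb E[Y|X]=g(PX)$, where $P$ is the orthogonal projection onto a minimal subspace $V$. Our question is the following.

> Can the model be designed so that its local minimizers have row space exactly $V$, whatever the link function $g$?

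Ruan, Liu and Jordan [1] studied diagonal $U$. They showed that the Laplace kernel $e^{-\|z\|_1}$ detects every main effect, however nonlinear, although it can miss pure interactions. They asked whether a nonsmooth rotationally invariant kernel, such as $e^{-\|z\|_2}$, brings the same benefit for general $U$. We answer both their question and the one above.

### 1.1 Overview of Main Results

Recovery has two parts.

- **(P1)** Is $\operatorname{row}(U)\subset V$ at a local minimizer?
- **(P2)** Is $\operatorname{row}(U)=V$?

For Gaussian noise directions, (P1) follows from the argument of [1, 2]. Our results concern (P2). As in [1], they apply to bounded regions of parameters and small $\lambda$.

- *(No Standard Kernel Recovers Three Directions, Section 3).* For every radial or $\ell_1$-type kernel and every width, there is a three-index Gaussian model with a local minimizer that ignores an additive component of arbitrarily large variance (Theorem 1).

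- *(The Threshold for Rotational Kernels, Section 4).* The number three is sharp. The kernel $\exp(-\|z\|_2^\alpha)$ recovers every two-index Gaussian model if and only if $\alpha<1$ (Theorem 2). The rotational Laplace kernel fails by a logarithm.

- *(A Concave Penalty Recovers Every Direction, Section 5).* Use the kernel $e^{-\|z\|_1}$ and add $\sum_j p(\|u_j\|)$, where the $u_j$ are the rows of $U$ and $p$ is increasing and strictly concave. Above a width that does not depend on $d$, every local minimizer has row space $V$ (Theorem 3). Main effects, hierarchy, smoothness of $g$ and independence among the relevant variables are not needed. The conclusion fails for every convex $p$ (Proposition 4).

- *(Linearly Many Samples Suffice for Prediction, Section 6).* For sub-Gaussian inputs with arbitrary dependence, $O(d)$ samples make every empirical local minimizer below the null value almost Bayes optimal (Theorem 5).

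These are statements about landscapes. We do not claim that a local minimizer can always be found efficiently.

### 1.2 Related Work

- *(Compositional kernel models).* Learning a subspace through a kernel objective goes back to [3]. For diagonal $U$, the benefit of the Laplace kernel and the self-penalization of noise variables are developed in [1, 4, 5]. For general $U$ and smooth radial kernels, [6] studies global minimizers, and [2] studies the variational problem and a gradient flow. The average gradient outer product of a fitted kernel predictor also recovers $V$ under suitable conditions [7]. We know of no earlier result that excludes local minimizers of $\mathcal J$ which miss part of $V$, or shows that kernel choice cannot exclude them.

- *(Multi-index models).* For neural networks with Gaussian inputs and weight decay, (P1) is proved in [8, 9]. For orthonormal frames of the correct dimension and Gaussian inputs, [10] analyzes the convergence of gradient flow. In our model, the objective selects both the dimension and the scale.

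- *(Idle units and concave penalties).* An unused unit can certify optimality in a homogeneous network [11, 12]. Follain and Bach [13] learn an additive kernel built from the ridge terms $|\langle v,x-x'\rangle|$. Pieper and Petrosyan [14] show that a concave penalty makes locally optimal infinite ReLU networks finitely supported, while preserving approximation guarantees. Section 5 uses both ideas. What is new there is a width bound independent of $d$, a certificate for a product kernel, where the infinite-width problem is still nonconvex, and exact recovery of $V$.

### 1.3 Technical Contributions

Suppose $U$ already sees $q$ directions, through a matrix $A\in\mathbb R^{m\times q}$. Admitting one more with weight $\epsilon$ injects noise, at a cost of order at least $\epsilon^2$. We show that the gain from a cubic Hermite signal in that direction is $o(\epsilon^2)$ when
$$
\int\|\omega\|^2e^{-\|A^\top\omega\|^2/2}\,k(\omega)\,d\omega \tag{1.1}
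$$
converges, where $k$ is the spectral density of the kernel. Averaging the exponential over a standard Gaussian matrix $A$ gives $(1+\|\omega\|^2)^{-q/2}$. So for $q=2$ the integral is finite for almost every $A$, however rough the kernel is. This averaging device is familiar from Kaufman's proof of Marstrand's projection theorem [15]. We place a local minimizer at such an $A$ by using the kernel itself as the target.

For the Laplace kernel, matrices with a zero row are exceptional. The positive result forces the model into this position. Noise elimination confines the rows to $V$, concavity keeps their directions apart, and a packing bound leaves one row idle. The first variation at that row tests the residual against every ridge function.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|U\|_{2,1}=\sum_j\|u_j\|$. For random variables, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb P)$. A prime on a random variable denotes its value at an independent copy $(X',Y')$. We set $\delta=X-X'$ and $\hat h(\xi)=\mathbb E[he^{-i\langle\xi,X\rangle}]$. Local minimizers need not be strict.

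## 2 Preliminaries

### 2.1 Translation Invariant RKHS

Let $k$ be an even, positive probability density on $\mathbb R^m$, and let $K(z)=\int e^{i\langle\omega,z\rangle}k(\omega)\,d\omega$. Its RKHS consists of the real functions
$$
f(z)=\int a(\omega)e^{i\langle\omega,z\rangle}k(\omega)\,d\omega,\qquad \|f\|_H^2=\int|a|^2k<\infty .
$$
Each $f\in H$ is continuous, vanishes at infinity, and satisfies $|f|\le\|f\|_H$. Also $\|K\|_H=1$ and $\langle f,K\rangle_H=f(0)$.

**Definition 1.** The kernel is *standard* if at least one of the following holds:

1. $k$ is radial;
2. $k$ is nonincreasing in each $|\omega_i|$;
3. $k$ has a finite second moment.

Condition 2 covers all mixtures of Gaussian densities with diagonal covariance. It therefore includes the $\ell_1$-type kernels of [1], products of Matérn kernels, and $\exp(-\|z\|_a^b)$ for $0<b\le a\le2$.

### 2.2 Kernel Ridge Regression

Because of the intercept $c$, we may center the response. Let $S_Uf=f(UX)-\mathbb Ef(UX)$, and let $T_U=S_US_U^*$, acting on centered variables. The normal equations give the residual $r$ and the minimizer $f$:
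$$
r=\lambda(T_U+\lambda)^{-1}Y,\qquad \lambda f(z)=\mathbb E[rK(z-UX)].
$$
Thus $\mathbb Er=0$, the coefficient of $f$ is $a(\omega)=\hat r(U^\top\omega)/\lambda$, and
$$
\mathcal J(U)=\langle r,Y\rangle=\|r\|_2^2+\lambda\|f\|_H^2\le\operatorname{Var}Y,\qquad
\mathbb E[rr'K(U\delta)]=\lambda^2\|f\|_H^2. \tag{2.1}
$$
The operator $T_U$ depends only on the function $K(U\,\cdot)$, and is continuous in $U$ in Hilbert–Schmidt norm. So $r$ and $\mathcal J$ are continuous in $U$.

### 2.3 First Variation

**Lemma 1.** *Let $r$ be the residual at $U$, and let $D=K(\tilde U\delta)-K(U\delta)$. Then*
$$
0\le\mathcal J(\tilde U)-\mathcal J(U)+\lambda^{-1}\mathbb E[rr'D]\le\lambda^{-2}\,\mathbb E[r^2]\,\mathbb E[D^2].
$$

*Proof.* Put $E=T_{\tilde U}-T_U$. Applying the resolvent identity twice shows that the middle expression equals $\lambda^{-1}\langle Er,(T_{\tilde U}+\lambda)^{-1}Er\rangle$. Moreover, $\|E\|_{\rm op}^2\le\mathbb E[D^2]$. ∎

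We will also use the classical formula $|t|^a=c_a\int(1-\cos\zeta t)|\zeta|^{-1-a}d\zeta$, where $0<a<2$ and $c_a>0$. For a standard normal $Z$ and a nonzero centered $h(Z)\in L^2$, it gives
$$
\mathbb E\big[h(Z)h(Z')|Z-Z'|^a\big]<0. \tag{2.2}
$$

### 2.4 Irrelevant Feature Elimination

**Assumption 1.** We have $\mathbb EY^2<\infty$ and $\mathbb E[Y|X]=g(PX)$, where $s=\dim V\ge1$ and no proper subspace of $V$ admits such a representation. The vector $(I-P)X$ is standard Gaussian on $V^\perp$ and independent of $PX$.

Replacing $Y$ by $g(PX)$ changes $\mathcal J$ by a constant and leaves the fitted predictor unchanged. We make this replacement in the population arguments, so that $\|r\|_2^2$ is the *excess risk*.

The next lemma is the smoothing argument of [1, Section 4], which builds on [2].

**Lemma 2.** *Under Assumption 1, let $U_t=UP+\sqrt{1-t}\,U(I-P)$ for $t\in[0,1]$. Then*
$$
\mathcal J(U)-\mathcal J(U_t)\ge\frac1\lambda\int|\hat r(U^\top\omega)|^2\Big(1-e^{-t\|(I-P)U^\top\omega\|^2}\Big)k(\omega)\,d\omega .
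$$
*Minimality of $V$ is not needed. In particular, every local minimizer with $f\ne0$ has $\operatorname{row}(U)\subset V$.*

*Proof.* Let $Z$ be an independent copy of $(I-P)X$, and put $f_t(z)=\mathbb Ef(z+\sqrt t\,UZ)$. The pairs $(Y,UX)$ and $(Y,U_tX+\sqrt t\,UZ)$ have the same law. Jensen's inequality gives
$$
\operatorname{Var}(Y-f_t(U_tX))\le\operatorname{Var}(Y-f(UX)).
$$
The coefficient of $f_t$ is $a(\omega)e^{-t\|(I-P)U^\top\omega\|^2/2}$. Comparing the RKHS norms of $f$ and $f_t$ proves the inequality. ∎

## 3 Local Minimizers I: The Limits of Kernel Choice

In this section and the next, $X\sim\mathsf N(0,I_d)$.

**Definition 2.** A kernel *recovers $s$ directions* if the following holds for every $d$, every response with $1\le\dim V\le s$, and every bounded set $\mathsf C\subset\mathbb R^{m\times d}$. For all sufficiently small $\lambda$, each local minimizer of $\mathcal J$ in $\mathsf C$ has row space $V$.

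> **(Q1)** Can a sufficiently rough kernel recover any number of directions?

**Theorem 1.** *Let $K$ be a standard kernel on $\mathbb R^m$, with $m\ge3$. There exist $\lambda_0>0$ and rank-two matrices $A_0,A_\lambda\in\mathbb R^{m\times2}$, with $A_\lambda\to A_0$ as $\lambda\to0$, such that the following holds. For every $d\ge3$, $\tau\ne0$ and $\lambda<\lambda_0$, the matrix $[A_\lambda,0]$ is a local minimizer of $\mathcal J$ for the response*
$$
Y=K\big(A_0(X_1,X_2)^\top\big)+\tau(X_3^3-3X_3).
$$
*Its excess risk is at least $6\tau^2$. In particular, no standard kernel recovers three directions.*

The ignored component is a main effect of $X_3$. In the diagonal model, the Laplace kernel would detect it [1].

### 3.1 The Cost and Gain of a New Direction

Let $q<d$, let $g_0$ be nonconstant and square integrable, and consider
$$
Y=g_0(X_1,\dots,X_q)+\chi,\qquad \chi=\tau(X_{q+1}^3-3X_{q+1}).
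$$
Write $U=[A,B]$ with $A\in\mathbb R^{m\times q}$, and let $b$ be the first column of $B$. Let $\mathcal J_0(U)$ and $r_U$ be the objective and residual for the response $g_0$ alone. Abbreviate $\mathcal J_0([A,0])$ to $\mathcal J_0(A)$. Define
$$
M_R(U)=\int_{\|\omega\|\le R}|\hat r_U(U^\top\omega)|^2\,\omega\omega^\top k(\omega)\,d\omega,
$$
$$
G(A,b)=\int\min\{1,|\langle b,\omega\rangle|^3\}\,e^{-\|A^\top\omega\|^2/2}k(\omega)\,d\omega .
$$

**Definition 3.** An open set $\mathcal O\subset\mathbb R^{m\times q}$ of rank-$q$ matrices is *regular* if
$$
\theta(R):=\sup_{A\in\mathcal O}\int_{\|\omega\|>R}\|\omega\|^2e^{-\|A^\top\omega\|^2/2}k(\omega)\,d\omega\longrightarrow0\qquad(R\to\infty).
$$

**Lemma 3.** *We have $\mathcal J([A,0])=\mathcal J_0(A)+6\tau^2$. There is a constant $C$, depending only on $\lambda,\tau,g_0$, such that for $\|B\|\le1/R$,*
$$
\mathcal J([A,B])-\mathcal J([A,0])\ge\frac1{2\lambda}\operatorname{tr}\big(B^\top M_R(U)B\big)-C\,G(A,b). \tag{3.1}
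$$
*If $A_*$ lies in a regular set, then for some $c>0$ and all $[A,B]$ near $[A_*,0]$,*
$$
\mathcal J([A,B])\ge\mathcal J([A,0])+c\|B\|^2. \tag{3.2}
$$

*Proof.* Center $g_0$. Since $\langle g_0,\chi\rangle=0$ and $\lambda(T_U+\lambda)^{-1}=I-(T_U+\lambda)^{-1}T_U$,
$$
\mathcal J(U)=\mathcal J_0(U)+6\tau^2-\big\langle 2g_0+\chi,(T_U+\lambda)^{-1}T_U\chi\big\rangle .
$$
We have $|\hat\chi(\xi)|=|\tau||\xi_{q+1}|^3e^{-\|\xi\|^2/2}$, and hence
$$
\|T_U\chi\|_2\le\int|\hat\chi(U^\top\omega)|\,k(\omega)\,d\omega\le2|\tau|\,G(A,b).
$$
This vanishes when $B=0$, which gives the first claim. Now apply Lemma 2 to $g_0$ with $t=1$. Restrict its integral to $\|\omega\|\le R$ and use $1-e^{-x}\ge x/2$ on $[0,1]$. This gives (3.1).

At $U_*=[A_*,0]$, the fitted function is nonzero. Otherwise $r_{U_*}=g_0$, and since $A_*$ has rank $q$, the transform $\hat g_0$ would vanish on $\mathbb R^q$. Hence $M_R(U_*)\succ0$ for some $R$. By continuity, $M_R(U)$ is uniformly positive definite near $U_*$.

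Finally, $G(A,b)\le L^3\|b\|^3+\theta(L)\|b\|^2$ for every $L>0$. So $G=o(\|b\|^2)$ uniformly on the regular set, and (3.2) follows. ∎

### 3.2 Two Directions Smooth Every Standard Kernel

**Lemma 4.** *Every standard kernel has a nonempty regular set in $\mathbb R^{m\times2}$.*

*Proof.* This is immediate when $k$ has a finite second moment.

Suppose $k$ is radial. Let $\mathcal O$ consist of the matrices whose singular values exceed $1$. A uniform unit vector $\vartheta$ satisfies $\mathbb P(\vartheta_1^2+\vartheta_2^2\le t)\le Ct$. The average of $e^{-\|A^\top\omega\|^2/2}$ over a sphere is therefore at most $C/\|\omega\|^2$. Thus $\theta(R)\le C\int_{\|\omega\|>R}k$.

Suppose $k$ is nonincreasing in each $|\omega_i|$. Let $\mathcal O$ be a small ball on which the rows $a_i$ of $A$ satisfy $c\le\|a_i\|\le C$ and $|\det(a_i,a_j)|\ge c$ for $i\ne j$. For $t\in[1,2]^m$ and $h\ge0$, a change of variables and monotonicity give
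$$
\int h(\omega)k(\omega)\,d\omega\le2^m\int h(t_1\omega_1,\dots,t_m\omega_m)\,k(\omega)\,d\omega .
$$
Average this over $t$. We obtain $\theta(R)\le C\int_{\|\omega\|>R/2}k$ once we show that
$$
\int_{[1,2]^m}\exp\Big(-\tfrac12\Big\|\sum_l t_l\omega_la_l\Big\|^2\Big)dt\le\frac C{\|\omega\|^2}.
$$
Let $\omega_i$ and $\omega_j$ be the largest and second largest coordinates in modulus, and fix a sufficiently small $\eta>0$. If $|\omega_j|\le\eta|\omega_i|$, the sum has norm at least $c|\omega_i|/2$, which suffices. Otherwise, integrating $(t_i,t_j)$ over all of $\mathbb R^2$ gives
$$
\frac{2\pi}{|\omega_i\omega_j\det(a_i,a_j)|}\le \frac C{\|\omega\|^2}.
$$
This proves the lemma. ∎

### 3.3 Placing a Minimizer in a Regular Set

**Lemma 5.** *Let $g_0(x)=K(A_0x)$, where $A_0$ has rank $q$. Then $\mathcal J_0(A_0)\le\lambda$. Conversely, suppose that $\lambda_n\to0$, that $A_n\to A$ with $A$ of rank $q$, and that $\mathcal J_0(A_n)\le\lambda_n$ at ridge parameter $\lambda_n$. Then $K(A\,\cdot)=K(A_0\,\cdot)$.*

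*Proof.* The first claim follows by taking $f=K$.

For the second, the fitted functions satisfy $\|f_n\|_H\le1$, so a subsequence converges weakly to some $f$. Then $f_n(A_nx)\to f(Ax)$ pointwise and boundedly. The residuals tend to zero, so the continuous function $f(Ax)-K(A_0x)$ is constant. It vanishes at infinity, so it is zero.

Hence $\langle f,K\rangle_H=f(0)=1$. Equality in the Cauchy–Schwarz inequality forces $f=K$. ∎

*Proof of Theorem 1.* Let $\mathcal O$ be given by Lemma 4. Choose a sequence $\psi_j\in C_c^\infty(\mathbb R^2)$ that determines finite measures, and put
$$
\Phi_j(A)=\int\psi_j(A^\top\omega)k(\omega)\,d\omega .
$$
The truncations of this integral to $\|\omega\|\le R$ are smooth. By regularity, their gradients converge uniformly on $\mathcal O$. So $\Phi_j\in C^1(\mathcal O)$.

The function $K(A\,\cdot)$ is the characteristic function of $A^\top\omega$ under $k$. It therefore determines, and is determined by, the sequence $(\Phi_j(A))_j$.

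Choose $A_0\in\mathcal O$ to maximize $\ell=\dim\operatorname{span}\{\nabla\Phi_j(A_0)\}_j$, and relabel so that the first $\ell$ gradients are independent. Complete $y=(\Phi_1,\dots,\Phi_\ell)$ to a $C^1$ coordinate system $(y,w)$ near $A_0$. Let $N\subset\mathcal O$ be a small closed coordinate cube centered at $A_0$.

By maximality of $\ell$, every $\Phi_j$ has zero derivative in $w$ on $N$. Thus two matrices in $N$ induce the same kernel exactly when they have the same coordinate $y$.

Take $g_0(x)=K(A_0x)$. On $N$, the function $\mathcal J_0$ depends only on $y$. It therefore has a minimizer $A_\lambda$ over $N$ with $w(A_\lambda)=w(A_0)$. By Lemma 5, every limit point $A$ of $A_\lambda$ as $\lambda\to0$ satisfies $y(A)=y(A_0)$, and so equals $A_0$.

For small $\lambda$, it follows that $A_\lambda$ is interior to $N$ and is a local minimizer of $A\mapsto\mathcal J_0(A)$. By (3.2), $[A_\lambda,0]$ is a local minimizer of $\mathcal J$. Its predictor is independent of $X_3$, so its excess risk is at least $6\tau^2$. ∎

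## 4 Local Minimizers II: Rotationally Invariant Kernels

Theorem 1 leaves open the cases of one and two directions.

> **(Q2)** How much does nonsmoothness help a rotationally invariant kernel?

**Theorem 2.** *Let $m\ge2$. Every kernel recovers one direction. For $0<\alpha\le2$, the kernel $K(z)=\exp(-\|z\|^\alpha)$ recovers two directions if and only if $\alpha<1$.*

### 4.1 One Direction

Center $g$. The fitted function vanishes exactly when $\hat g=0$ on $\operatorname{row}(U)$, and exactly then $\mathcal J(U)=\operatorname{Var}Y$. The function $\hat g$ is analytic and nonzero. An arbitrarily small change of one row therefore makes $\mathcal J<\operatorname{Var}Y$.

So every local minimizer has $f\ne0$. By Lemma 2, its row space is a nonzero subspace of $V$. This proves the first claim.

### 4.2 Two Directions When $\alpha<1$

Let $\dim V=2$. Suppose that $\lambda_n\to0$ and that $U_n$ is a bounded sequence of rank-one local minimizers. After a rotation of $\mathbb R^m$, we have $U_n=\beta_ne_1v_n^\top$, where $\beta_n>0$ and $(v_n,v_n^\perp)$ is an orthonormal basis of $V$. Pass to a subsequence along which the bases converge and $\beta_n\to\beta$.

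In these coordinates, the targets $g_n(x,z)=g(xv_n+zv_n^\perp)$ converge in Gaussian $L^2$ to some $g_\infty$. Let a bar denote Gaussian averaging over $z$. The residual is
$$
r_n=g_n-\bar g_n+\bar r_n,
$$
where $\bar r_n$ is the residual of the one-dimensional problem with response $\bar g_n$. Write $\delta_1$ and $\delta_2$ for the two coordinates of $\delta$.

**Step 1: $\bar r_n\to0$.** Let $\bar r$ be a weak subsequential limit. It is centered.

If $\beta>0$, then (2.1) gives $\mathbb E[\bar r\bar r'e^{-|\beta\delta_1|^\alpha}]=0$, so $\bar r=0$.

If $\beta=0$, we use stationarity in $\beta_n$. By Lemma 1,
$$
\mathbb E\big[\bar r_n\bar r_n'\,|\delta_1|^\alpha e^{-|\beta_n\delta_1|^\alpha}\big]=0 .
$$
In the limit, $\mathbb E[\bar r\bar r'|\delta_1|^\alpha]=0$, and (2.2) gives $\bar r=0$.

Both passages to the limit are valid because the kernels converge in $L^2$. Finally, (2.1) gives $\|\bar r_n\|_2^2\le\langle\bar r_n,\bar g_n\rangle\to0$.

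**Step 2: opening a second row.** Fix $n$, and set the second row of $U_n$ to $\epsilon v_n^\perp$. The kernel changes by
$$
D_\epsilon=\exp\big(-(\beta_n^2\delta_1^2+\epsilon^2\delta_2^2)^{\alpha/2}\big)-\exp\big(-|\beta_n\delta_1|^\alpha\big).
$$
Substitute $\delta_1=\epsilon|\delta_2|t/\beta_n$. Then $D_\epsilon/|\epsilon\delta_2|^\alpha$ converges to $-w(t)$ and is bounded in modulus by $w(t)$, where
$$
w(t)=(1+t^2)^{\alpha/2}-|t|^\alpha .
$$
This function is bounded, and it is integrable because $\alpha<1$. In particular, $\mathbb E[D_\epsilon^2]=O(\epsilon^{1+2\alpha})$.

Let $\varphi$ be the standard normal density. For fixed $z,z'$, the cross-correlation of $r_n(\cdot,z)\varphi$ and $r_n(\cdot,z')\varphi$ is continuous and bounded by the product of their $L^2(\mathbb R)$ norms. Dominated convergence and Lemma 1 show that $\mathcal J$ changes by
$$
\frac{\|w\|_{L^1}}{\lambda_n\beta_n}\,Q(r_n)\,\epsilon^{1+\alpha}+o(\epsilon^{1+\alpha}),
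$$
where
$$
Q(h)=\int\mathbb E\big[h(x,Z)h(x,Z')|Z-Z'|^{1+\alpha}\big]\varphi(x)^2\,dx .
$$
Local minimality forces $Q(r_n)\ge0$.

The form $Q$ is continuous on Gaussian $L^2$, so Step 1 gives $Q(g_\infty-\bar g_\infty)\ge0$. But $g_\infty-\bar g_\infty$ is centered in $z$, and is nonzero by minimality of $V$. Since $1+\alpha<2$, this contradicts (2.2).

### 4.3 Failure When $\alpha\ge1$

Use Section 3.1 with $q=1$ and $g_0(x)=e^{-|x|^\alpha}$. The function $\mathcal J_0(A)$ depends only on $\|A\|$. Let $\beta_\lambda$ minimize $\mathcal J_0(\beta e_1)$ over $[1/2,2]$. Lemma 5 gives $\beta_\lambda\to1$. Fix $\lambda$ small enough that $\beta_\lambda$ is interior. It suffices to prove (3.2) near $U_*=[\beta_\lambda e_1,0]$.

If $\alpha>1$, the stable density $k$ has a finite first moment. For $\|A\|>1/2$, the spherical average of $e^{-\langle A,\omega\rangle^2/2}$ is at most $C/\|\omega\|$. So $\{\|A\|>1/2\}$ is regular, and Lemma 3 applies.

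If $\alpha=1$, then $k(\omega)\propto(1+\|\omega\|^2)^{-(m+1)/2}$. By rotation invariance, we may restrict to $A=\beta e_1$ with $\beta$ near $\beta_\lambda$. Write $\omega=(\omega_1,\eta)$, and split $B$ into its first row $B_1$ and its remaining rows $B_2$. Integrating out $\omega_1$ gives
$$
\begin{aligned}
G(A,b)&\le C\|B_1\|^3+C\int_{\mathbb R^{m-1}}\frac{\min\{1,\|B_2\|^3\|\eta\|^3\}}{\|\eta\|^{m+1}}\,d\eta\\
&\le C'\big(\|B_1\|^3+\|B_2\|^2\big).
\end{aligned}
$$
The weight $|\hat r_{U_*}(U_*^\top\omega)|^2$ is a nonzero continuous function of $\omega_1$ alone. By symmetry, $M_R(U_*)=\operatorname{diag}(\mu_R,\nu_RI_{m-1})$, and $\mu_R>0$ for large $R$. Moreover $\nu_R\to\infty$, because $\int\|\eta\|^2k(\omega_1,\eta)\,d\eta$ diverges logarithmically.

For fixed large $R$, we have $M_R(U)\succeq\frac12M_R(U_*)$ near $U_*$. The right side of (3.1) is then at least
$$
\frac1{4\lambda}\big(\mu_R\|B_1\|^2+\nu_R\|B_2\|^2\big)-C''\big(\|B_1\|^3+\|B_2\|^2\big),
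$$
with $C''$ independent of $R$. Choosing $R$ with $\nu_R>4\lambda C''$ proves (3.2). This completes the proof of Theorem 2. ∎

## 5 Local Minimizers III: Exact Recovery

From now on, $K(z)=e^{-\|z\|_1}$. We consider
$$
\mathcal L(U)=\mathcal J(U)+\sum_{j=1}^mp(\|u_j\|).
$$
This model has no preferred coordinate system on $\mathbb R^d$, even though its kernel has one on $\mathbb R^m$.

> **(Q3)** Can a weak penalty achieve what no standard kernel can?

**Assumption 2.** The penalty satisfies $p\in C^2[0,\infty)$, $p(0)=0$, $p'>0$ and $p''<0$.

An example is $p(t)=\gamma\log(1+t)$, with $\gamma>0$ as small as we like.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Assume that $PX$ has a density on $V$, that $\sigma^4=\mathbb E\|PX\|^4<\infty$, and, as a normalization, that $\operatorname{Var}g(PX)\le1$. Fix $M,\varepsilon>0$, and let $\kappa=\min_{[0,M]}|p''|$.*

*There is $\lambda_0\in(0,1)$, independent of $d$ and $m$, with the following property. If*
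$$
\lambda<\lambda_0\qquad\text{and}\qquad m>\Big(1+\frac{4\sigma}{\lambda\sqrt\kappa}\Big)^s,
$$
*then every local minimizer of $\mathcal L$ with $\|U\|_{2,1}\le M$ has $\operatorname{row}(U)=V$ and excess risk at most $\varepsilon$.*

**Remark 1.** If $p$ is unbounded, global minimizers exist. Subadditivity of $p$ also shows that $\mathcal L(U)\le\mathcal L(0)$ implies $\|U\|_{2,1}\le p^{-1}(1)$. With $M=p^{-1}(1)$, the theorem covers every local minimizer that does at least as well as the null model.

The next two lemmas do not use Assumption 1. They apply to any joint law with the required moments, including an empirical one.

### 5.1 Concavity Separates the Rows

**Lemma 6.** *Let $U$ be a local minimizer of $\mathcal L$. Write its nonzero rows as $t_jv_j$, with $t_j>0$ and $\|v_j\|=1$. For real numbers $c_j$, put $\Delta=\sum_jc_j|\langle v_j,\delta\rangle|$. Then*
$$
\sum_jc_j^2\,|p''(t_j)|\le\lambda^{-1}\mathbb E\big[|rr'|\Delta^2\big]+2\lambda^{-2}\,\mathbb E[r^2]\,\mathbb E[\Delta^2].
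$$

*Proof.* Let $U_\epsilon$ have rows $(t_j+\epsilon c_j)v_j$. For small $|\epsilon|$,
$$
K(U_\epsilon\delta)=K(U\delta)e^{-\epsilon\Delta}\le1 .
$$
The change $D_\epsilon$ in the kernel therefore satisfies $|D_\epsilon|\le|\epsilon\Delta|$ and $|D_\epsilon+D_{-\epsilon}|\le\epsilon^2\Delta^2$. Apply Lemma 1 to the inequality $\mathcal L(U_\epsilon)+\mathcal L(U_{-\epsilon})-2\mathcal L(U)\ge0$. Then divide by $\epsilon^2$ and let $\epsilon\to0$. ∎

### 5.2 An Idle Row Tests Every Ridge Function

**Lemma 7.** *Suppose that $\operatorname{Var}Y\le1$ and that $\mathbb E\langle v,X\rangle^2\le\sigma^2$ for all unit vectors $v$. Let $U$ be a local minimizer of $\mathcal L$ with a zero row and $\|U\|_{2,1}\le M$. For every unit vector $v$, every $h\in C_c^\infty(\mathbb R)$ and every $\rho>0$,*
$$
\big|\mathbb E[r\,h(\langle v,X\rangle)]\big|\le e^{M/(2\rho)}\big(\sigma\sqrt\lambda+p'(0)\lambda\big)^{1/2}\|h'\|_{L^2(\mathbb R)}+3\sigma\sqrt{M\rho}\,\|h\|_\infty .
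$$

*Proof.* Let $\xi=U^\top\omega$ with $\omega\sim k$. For a random variable $F$, define the seminorm
$$
\|F\|_U^2=\mathbb E[FF'K(U\delta)]=\mathbb E_\xi|\hat F(\xi)|^2 .
$$

**Step 1: the first variation.** Put $W=\langle v,X\rangle$, and replace the zero row by $\epsilon v$. Lemma 1 and local minimality give
$$
-\mathbb E\big[rr'K(U\delta)\,|W-W'|\big]\le\lambda p'(0).
$$
The normal equations and (2.1) also give
$$
\mathbb E\big[rr'K(U\delta)\,|W|\big]=\lambda\,\mathbb E\big[r\,|W|\,f(UX)\big]\le\sigma\sqrt\lambda .
$$
Let $I_t$ be the indicator that $t$ lies between $0$ and $W$. Then $2\int I_tI_t'\,dt=|W|+|W'|-|W-W'|$, so
$$
\int\|rI_t\|_U^2\,dt\le\sigma\sqrt\lambda+p'(0)\lambda .
$$
Set $F=r\,(h(W)-h(0))=\int\operatorname{sgn}(t)h'(t)\,rI_t\,dt$. The Minkowski and Cauchy–Schwarz inequalities give
$$
\|F\|_U\le\big(\sigma\sqrt\lambda+p'(0)\lambda\big)^{1/2}\|h'\|_{L^2(\mathbb R)}. \tag{5.1}
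$$

**Step 2: from $\|F\|_U$ to $\mathbb EF$.** Tilt the law of $\xi$ by the weight $e^{-\|\xi\|^2/(2\rho^2)}$, and denote the tilted expectation by $\tilde{\mathbb E}$. For a standard Gaussian vector $\Gamma$, the normalizing constant satisfies
$$
\mathcal Z=\mathbb E\,K(U\Gamma/\rho)\ge\exp\big(-\mathbb E\|U\Gamma\|_1/\rho\big)\ge e^{-M/\rho}.
$$
Since $\tilde{\mathbb E}e^{\|\xi\|^2/(2\rho^2)}=1/\mathcal Z$, Jensen's inequality gives $\tilde{\mathbb E}\|\xi\|^2\le2M\rho$. Also $|\hat F(\xi)-\mathbb EF|\le\sigma\|\xi\|\|F\|_2$. Therefore
$$
|\mathbb EF|\le\tilde{\mathbb E}|\hat F(\xi)|+\sigma\|F\|_2\,\tilde{\mathbb E}\|\xi\|\le e^{M/(2\rho)}\|F\|_U+\sigma\sqrt{2M\rho}\,\|F\|_2 .
$$
To conclude, use (5.1), $\mathbb Er=0$ and $\|F\|_2\le2\|h\|_\infty$. ∎

### 5.3 Exact Subspace Identification

*Proof of Theorem 3.* Let $U$ be a local minimizer with $\|U\|_{2,1}\le M$.

**The rows lie in $V$.** Along the path in Lemma 2, $\mathcal J(U_t)\le\mathcal J(U)$. The penalty strictly decreases along that path unless $U(I-P)=0$. Hence $\operatorname{row}(U)\subset V$. We may now work inside $V$, with input $PX$, so $d$ plays no further role.

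**Some row is zero.** Apply Lemma 6 to two nonzero rows, with $c_i=1$, $c_j=-1$ and all other coefficients zero. Since $|\Delta|\le|\langle v_i-v_j,\delta\rangle|$, the Cauchy–Schwarz inequality gives
$$
2\kappa\le\big(4\lambda^{-1}+4\lambda^{-2}\big)\sigma^2\|v_i-v_j\|^2 .
$$
The directions are thus separated by at least $\lambda\sqrt\kappa/(2\sigma)$. By a volume comparison in $V$, there are at most $(1+4\sigma/(\lambda\sqrt\kappa))^s$ of them. This is less than $m$.

**The excess risk is small.** Finite sums $\tilde g(x)=\sum_lh_l(\langle w_l,x\rangle)$, with unit vectors $w_l\in V$ and $h_l\in C_c^\infty(\mathbb R)$, are dense in $L^2$ of the law of $PX$. Indeed, a function orthogonal to all of them defines a signed measure whose Fourier transform vanishes.

Choose such a sum with $\|g-\tilde g\|_2\le\varepsilon/2$. In Lemma 7, choose first $\rho$ and then $\lambda_0$ so that $|\langle r,\tilde g\rangle|\le\varepsilon/2$. Neither choice depends on $m$ or $U$. By (2.1),
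$$
\|r\|_2^2\le\langle r,g\rangle\le\varepsilon .
$$

**The row space is all of $V$.** By Lemma 8 in the appendix, predictors that use only a proper subspace of $V$ have excess risk bounded below by a positive constant. We may assume that $\varepsilon$ is smaller than this constant. ∎

### 5.4 Comparison to Convex Penalties

Concavity merges parallel rows, whereas convexity spreads one direction over all of them. The next result covers weight decay, the group lasso and the unpenalized model. It uses one target for all widths.

**Proposition 4.** *Let $p:[0,\infty)\to[0,\infty)$ be convex and nondecreasing, with $p(0)=0$. Let $X\sim\mathsf N(0,I_d)$ and*
$$
Y=e^{-|X_1|}+\tau(X_2^3-3X_2).
$$
*There is $\lambda_0>0$ such that, for all $\lambda<\lambda_0$ and all $m$ and $\tau$, the objective $\mathcal L$ has a local minimizer with $\|U\|_{2,1}\le2$ and row space $\operatorname{span}(e_1)$.*

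*Proof.* Use Section 3.1 with $q=1$. Here $\mathcal J_0(A)=j(\|A\|_1)$, for a function $j$ that does not depend on $m$. Let $\beta_*$ minimize $j(\beta)+mp(\beta/m)$ over $[0,2]$.

For small $\lambda$, Lemma 5 gives $j(2)>\lambda\ge j(1)$, so $\beta_*<2$. Next fix $\beta_1\in(0,2)$ with $p(\beta_1)<\operatorname{Var}g_0=j(0)$. The one-dimensional kernel operator at $\beta_1$ is injective, so $j(\beta_1)\to0$ as $\lambda\to0$. Since $mp(\beta_1/m)\le p(\beta_1)$, we get $\beta_*>0$ for small $\lambda$, uniformly in $m$.

Let $A_*$ have all entries equal to $\beta_*/m$. By convexity, it is a local minimizer of $\mathcal J_0(A)+\sum_ip(|A_i|)$.

A small ball around $A_*$ is regular. To see this, recall that $k$ is a product of Cauchy densities. On the region where $|\omega_i|$ is the largest coordinate, $\|\omega\|^2/(1+\omega_i^2)\le m$. This region contributes to $\theta(R)$ at most
$$
\frac m\pi\,\mathbb E\,\sup_A\int_{|\omega_i|>R/\sqrt m}e^{-\langle A,\omega\rangle^2/2}\,d\omega_i,
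$$
where the expectation is over the other coordinates. Because $A_i$ is bounded away from zero, this tends to zero by dominated convergence.

Now apply (3.2), and note that adding $B$ cannot decrease the penalty. ∎

## 6 Finite Samples

Let $\hat{\mathcal L}$ be the objective formed from $n$ independent samples, and let $\hat{\mathbb E}$ be the empirical mean. This section needs neither Gaussian noise nor independence among coordinates.

**Theorem 5.** *Suppose that $|Y|\le1$, that $\mathbb E[Y|X]=g(PX)$, and that $\mathbb Ee^{\langle v,X\rangle^2/4}\le2$ for all unit vectors $v$. Fix $\varepsilon>0$. There are constants $\lambda,\eta,C>0$, depending only on $\varepsilon$, $g$ and the law of $PX$, with the following property. Take*
$$
p(t)=t+\eta(1-e^{-t/\eta}),\qquad m>1/\eta,\qquad n\ge Cd .
$$
*With probability at least $1-Ce^{-n/C}$, every local minimizer of $\hat{\mathcal L}$ with $\hat{\mathcal L}(U)\le\hat{\mathcal L}(0)$ has population excess risk at most $\varepsilon$.*

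*Proof.* Use the exponential Markov inequality on a $1/4$-net of the unit sphere. For $n\ge d$, it gives an absolute constant $\sigma$ such that, with probability at least $1-e^{-n}$,
$$
\max\big\{\mathbb E\langle v,X\rangle^2,\ \hat{\mathbb E}\langle v,X\rangle^2\big\}\le\sigma^2\qquad\text{for all unit }v .
$$
We work on this event.

Choose a sum $\tilde g$ of ridge functions, as in Section 5.3, with $\|g-\tilde g\|_2^2\le\varepsilon/4$. Choose $\rho$ and then $\lambda\le1$ so that the bounds in Lemma 7, with $M=1$ and $p'(0)=2$, sum to at most $\varepsilon/8$ over the terms of $\tilde g$. Set $\eta=\lambda^2/(100\sigma^2)$.

**Some row is zero.** The condition $\hat{\mathcal L}(U)\le\hat{\mathcal L}(0)\le1$ gives $\|U\|_{2,1}\le1$. By (2.1), $\|f\|_H\le\lambda^{-1/2}$, and so $|r|\le4\lambda^{-1/2}$. Lemma 6, applied to one row under the empirical law, gives
$$
|p''(t_j)|\le36\sigma^2/\lambda^2 .
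$$
On $(0,\eta]$, however, $|p''|\ge1/(e\eta)>36\sigma^2/\lambda^2$. Every nonzero row therefore has norm greater than $\eta$. There are at most $m_1=\lfloor1/\eta\rfloor<m$ such rows.

**The empirical risk is small.** Lemma 7 gives $|\hat{\mathbb E}[r\tilde g]|\le\varepsilon/8$. By (2.1),
$$
\hat{\mathbb E}r^2\le\hat{\mathbb E}[rY]\le\tfrac12\hat{\mathbb E}r^2+\tfrac12\hat{\mathbb E}(Y-\tilde g)^2+\varepsilon/8 .
$$
Hence $\hat{\mathbb E}r^2\le\hat{\mathbb E}(Y-\tilde g)^2+\varepsilon/4$.

**The predictor generalizes.** Zero rows do not affect the kernel. So the predictor belongs to the class of functions $c+f(Ux)$ with
$$
U\in\mathbb R^{m_1\times d},\qquad\|U\|_{2,1}\le1,\qquad\|f\|_H\le\lambda^{-1/2},\qquad|c|\le1+\lambda^{-1/2}.
$$
On this class, the squared loss is bounded and Lipschitz, with constants depending only on $\lambda$. For fixed $U$, the class has Rademacher complexity $O((\lambda n)^{-1/2})$. By contraction and the bounded differences inequality, its empirical and population risks differ uniformly by at most $\varepsilon/8$, except with probability $C_1e^{-n/C_1}$. Here $C_1$ depends only on $\lambda$ and $\varepsilon$.

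To vary $U$, use
$$
|f(Ux)-f(\tilde Ux)|\le\|f\|_H\big(2\|(U-\tilde U)x\|_1\big)^{1/2}.
$$
Under either law, the mean of the right side is at most $(2\sigma\|U-\tilde U\|_{2,1}/\lambda)^{1/2}$. A net of constant precision therefore suffices, and one exists with at most $C_2^{m_1d}$ elements. For $n\ge Cd$, a union bound makes the deviation at most $\varepsilon/4$ over the whole class, with the stated probability.

Hoeffding's inequality gives the same deviation bound for $\tilde g$. The population risk of the predictor is thus at most $\mathbb E(Y-\tilde g)^2+3\varepsilon/4$, which exceeds the Bayes risk by at most $\varepsilon$. ∎

## 7 Open Problems

- *(Dynamics).* Checking local minimality at a zero row requires a search over the unit sphere. Statistical query lower bounds suggest that, for some links, this search is hard with $O(d)$ samples [16]. Which links allow an efficient search?

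- *(Basins).* We have not estimated the size of the basins in Theorem 1. How large a perturbation, as a function of $\lambda$, is needed to leave them?

- *(All kernels).* For $q=2$, the integral (1.1) is finite almost everywhere for every kernel. Our proof needs uniform convergence on an open set. Does Theorem 1 hold without Definition 1?

- *(Rates).* The constants in Theorems 3 and 5 depend on how well ridge functions approximate $g$. What are the optimal width and sample size for smooth links?

## Appendix A. An Identifiability Gap

**Lemma 8.** *Suppose that $W=PX$ has a density on $V$ and that $V$ is minimal. Then $\|g(W)-h(W)\|_2$ is bounded away from zero over all measurable functions $h$ that are constant along some direction of $V$.*

*Proof.* Otherwise $h_n(W)\to g(W)$ in $L^2$, where $h_n$ is constant along a unit vector $v_n$. We may assume that $v_n\to v$. Choose orthogonal maps $O_n\to I$ of $V$ with $O_nv=v_n$.

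Because $W$ has a density, the law of $O_nW$ converges to that of $W$ in total variation. Hence $(h_n-g)(O_nW)\to0$ in probability. Approximating $g$ in probability by continuous functions also gives $g(O_nW)\to g(W)$ in probability.

Thus $g(W)$ is the limit in probability of $h_n(O_nW)$. Each of these is a function of the projection of $W$ onto $v^\perp$. The same is then true of $g(W)$ almost surely, which contradicts minimality of $V$. ∎
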